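# Quantized Limits of Multi-Head Softmax Attention: Where Training Ends in In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Two end points are known for one-layer softmax attention trained on in-context linear regression in dimension $d$. A single head settles at key-query (KQ) scale $1/\sqrt d$. Several heads have been observed to shrink this scale toward zero and implement debiased gradient descent (GD). We determine all the other end points.

For the approximate loss of He et al. (2025), with any number $H$ of heads and any initialization, gradient flow reaches the loss of debiased GD, the loss of the zero predictor, or one of $H$ intermediate levels. At the $K$-th level, heads collide at KQ scale $\pm\sqrt{K/d}$. The model is then as accurate as GD run on a fraction $\mathbb P(\mathrm{Poisson}(K)<K)<1/2$ of the examples. Each of these levels attracts an open set of initializations, however many spare heads there are, and the traps persist under the true population loss in high dimension. From a small random initialization, the true loss reaches the debiased GD level with probability tending to $1-2^{1-H}$, and the single-head level otherwise.

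> **TL;DR**
> - **Quantized KQ scale.** The only limiting scales are $\sqrt{K/d}$, $K=0,1,\dots,H$. The two known solutions are $K=0$ and $K=1$.
> - **A gap at one half.** A run that ever beats GD on half of the examples converges to the global optimum.
> - **Traps at infinity.** For $K\ge2$, groups of heads with alternating signs merge while their output-value (OV) weights diverge.
> - **What extra heads do.** In high dimension, each one halves the probability of being trapped.

## 1 Introduction

In-context linear regression is the standard test case for the theory of trained attention. One layer of linear attention learns one step of GD (Ahn et al., 2023; Mahankali et al., 2023; Zhang et al., 2024). One softmax head learns a less efficient kernel regressor (Chen et al., 2024).

He et al. (2025) found that several softmax heads recover the efficiency of GD. In their experiments each head reduces to one KQ scalar and one OV scalar. The two scalars share a sign, the KQ scalars share a small magnitude, and the OV scalars sum to zero. The authors explain these patterns through Taylor expansions of an approximate loss and a heuristic study of a symmetric two-head flow.

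The KQ scale therefore has two known destinations, $1/\sqrt d$ and $0$. This suggests three questions.

- (a) Can training end at any other scale?
- (b) If so, are those end points stable, and do spare heads remove them?
- (c) Which end point does a random initialization select?

### 1.1 Our Contributions

We work throughout with the two-scalar parameterization of He et al. (2025).

- (a) We classify the limits of gradient flow for every head count and every initialization (Theorem 3.2). We do not assume that the parameters converge or stay bounded.
- (b) We show that every intermediate level has a basin with nonempty interior, for both the approximate and the true loss (Theorem 3.3).
- (c) We compute the high-dimensional probability of success from a small random initialization, and prove that the three patterns above emerge in the successful runs (Theorem 3.4).

### 1.2 Related Work

**Training softmax attention.** Chen et al. (2024) prove convergence from a structured initialization under which one head handles each task. Cui et al. (2024) show that two heads outperform one. Goel et al. (2026) obtain global convergence for a softmax layer through preconditioning. Sagitova et al. (2026) study head specialization in a single-location model. Petit et al. (2026) treat infinitely many heads and show that the flow is globally optimal, provided that it converges and further hypotheses hold. Our results concern finitely many heads on one task, where the parameters may diverge.

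**Colliding units.** Duplicated units can form plateaus of local minima (Fukumizu and Amari, 2000). Martinelli et al. (2025) identify "channels to infinity" in fully connected networks, along which units merge with diverging output weights. They analyze pairs of units and leave the characterization of larger collisions open. Our traps with $K\ge2$ are channels of this kind. For attention we can list all of them and prove their stability.

**Comparison with related work.** He et al. (2025) minimize their approximate loss over parameters whose KQ magnitudes are already equal. We follow the flow without that restriction. Several of our tools are classical. Confluent exponential sums and zero counting come from nonlinear approximation theory (Braess, 1986). Our condition on the collision point resembles the condition for an optimal Laguerre time scale (Clowes, 1965). The separation of time scales is due to Tikhonov (1952) and was applied to shallow networks by Marion and Berthier (2023).

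**Notation.** We write $[H]=\{1,\dots,H\}$. The value of a measure or linear functional $\nu$ on a function $\varphi$ is $\nu[\varphi]$. Divided differences are written $\varphi[z_1,\dots,z_k]$. The constant $C$ may change from line to line.

## 2 Preliminaries

**Data and model.** Let $x_1,\dots,x_L,x_q\sim\mathcal N(0,I_d)$ and $\beta\sim\mathcal N(0,I_d/d)$ be independent. Each label is $\beta^\top x$ plus independent $\mathcal N(0,\sigma^2)$ noise. Stack the examples as $X\in\mathbb R^{L\times d}$ and $y\in\mathbb R^L$. The predictor is
$$\hat y_q=\sum_{h=1}^H\mu^{(h)}\big\langle y,\mathrm{smax}(\omega^{(h)}Xx_q)\big\rangle. \tag{2.1}$$
The *true loss* is $\mathbb E(y_q-\hat y_q)^2$.

**Rescaling.** Put $w_h=\sqrt d\,\omega^{(h)}$, $a_h=\mu^{(h)}/\sqrt d$ and $\kappa=(1+\sigma^2)d/L$. Encode the heads by
$$\nu=\sum_ha_h\delta_{w_h},\qquad G(z)=\sum_ha_he^{w_hz},\qquad \|G\|^2=\sum_{k\ge0}\frac{G^{(k)}(0)^2}{k!}.$$
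We call $G$ the *profile*. It satisfies $|G(z)|\le\|G\|e^{|z|^2/2}$ on $\mathbb C$. The approximate loss of He et al. (2025) becomes
$$\tilde{\mathcal L}=\sigma^2+(1-G'(0))^2+\kappa\|G\|^2. \tag{2.2}$$

**Residual.** Both losses have the form
$$\mathcal L=\sigma^2+1-2\nu[u]+(\nu\otimes\nu)[\Phi],$$
where $u$ is smooth and $\Phi$ is a smooth positive semidefinite kernel. For the true loss this is shown in §A. Define the *residual* $f(z)=\nu[\Phi(z,\cdot)]-u(z)$. For $\tilde{\mathcal L}$ we have $\tilde u(z)=z$ and $\tilde\Phi(z,z')=zz'+\kappa e^{zz'}$, so
$$f(z)=\kappa G(z)-(1-G'(0))\,z. \tag{2.3}$$

**Training setup.** For $\varepsilon\in(0,1]$ we study the flow
$$\dot a_h=-f(w_h),\qquad \varepsilon\dot w_h=-a_hf'(w_h). \tag{2.4}$$
Up to a change of time, gradient flow in $(\omega,\mu)$ is the case $\varepsilon=d^{-2}$. Gradient flow on the full merged KQ and OV matrices preserves the form (2.1) by rotational symmetry, and gives $\varepsilon=d^{-1}$.

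Set $N^2=\|\dot a\|_2^2+\varepsilon\|\dot w\|_2^2$ and $M=1+\|a\|_\infty$. Then
$$\dot{\mathcal L}=-2N^2,\qquad |f(w_h)|\le N,\qquad |a_hf'(w_h)|\le N,\qquad M(t)\le M(0)+\Big(t\int_0^tN^2\Big)^{1/2}. \tag{2.5}$$
Since $\int N^2$ is finite, the flow exists for all time.

**Sample efficiency.** The *proportional limit* is $d,L\to\infty$ with $(1+\sigma^2)d/L\to\kappa\in(0,\infty)$ and with $H,\sigma$ fixed. Define
$$\mathcal E(\rho)=\sigma^2+\frac{\kappa}{\kappa+\rho}.$$
This is the limiting risk of one optimally tuned GD step that uses $\rho L$ examples. Debiased GD has risk $\mathcal E(1)$, and the zero predictor has risk $\mathcal E(0)$.

## 3 Limits of Training: Classification, Stability and Selection

### 3.1 Loss Approximation with Unbounded OV Weights

The OV weights diverge on most of the trajectories below, so we need an approximation that does not restrict them. Call a sequence of losses $\mathcal L_n$ *admissible* if $(u_n,\Phi_n)\to(\tilde u,\tilde\Phi)$ locally uniformly, together with all derivatives. The constant sequence $\tilde{\mathcal L}$ is admissible.

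**Proposition 3.1.** In the proportional limit the true losses are admissible, and they are at least $\mathcal E(1)-o(1)$ at all parameters. For any admissible sequence and any fixed $R,j$,
$$|\mathcal L_n-\tilde{\mathcal L}|\le o(1)(1+\|G\|^2),\qquad \|f_n-\tilde f\|_{C^j[-R,R]}\le o(1)(1+\|G\|),$$
uniformly over $\|w\|_\infty\le R$ and all $a\in\mathbb R^H$. Here $f_n$ and $\tilde f$ are the two residuals at the same parameters.

The proof is in §A.

### 3.2 Quantization of the KQ Scale

For an integer $K\ge1$ and $c=\pm\sqrt K$, let $T_c$ be the Taylor polynomial of degree $K-1$ of $z\mapsto ze^{-cz}$ at $z=c$. Define
$$\rho_K=\mathbb P(\mathrm{Poisson}(K)<K),\qquad G_c(z)=\frac{T_c(z)e^{cz}}{\kappa+\rho_K},\qquad G_\star(z)=\frac{z}{1+\kappa}.$$
The profile $G_\star$ is debiased GD. The profile $G_1(z)=e^z/(1+e\kappa)$ is the single-head solution of Chen et al. (2024). For $K\ge2$, the profile $G_c$ has a nonconstant polynomial factor, so no finite parameters realize it.

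| Limit | GD | $K=1$ | $K=2$ | $K=3$ | $K\to\infty$ |
|---|---|---|---|---|---|
| KQ scale | $0$ | $\sqrt{1/d}$ | $\sqrt{2/d}$ | $\sqrt{3/d}$ | $\sqrt{K/d}$ |
| Efficiency $\rho$ | $1$ | $0.368$ | $0.406$ | $0.423$ | $\uparrow1/2$ |

**Theorem 3.2.** Let $H\ge1$, $\kappa>0$ and $\varepsilon\in(0,1]$. Run (2.4) on $\tilde{\mathcal L}$ from any initial point.

- (i) **(Levels)** The loss converges to $\mathcal E(\rho)$ for some $\rho\in\{0,\rho_1,\dots,\rho_H,1\}$.
- (ii) **(Profiles)** If $\rho=1$, then $\|G-G_\star\|\to0$. If $\rho=\rho_K$, there is a set of times $\mathcal T$ with $\int_{[1,\infty)\setminus\mathcal T}dt/t<\infty$ and the following property. Every sequence in $\mathcal T$ tending to infinity has a subsequence along which $\|G-G_c\|\to0$ for some $c=\pm\sqrt K$, and each $w_h$ tends to $c$ or to $\pm\infty$.
- (iii) **(Gap)** If $\tilde{\mathcal L}\le\mathcal E(1/2)$ at any time, then $\rho=1$.
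- (iv) **(True loss)** Fix $R,\eta>0$. Far enough along the proportional limit, every trajectory of the true loss with $\sup_t\|w(t)\|_\infty\le R$ has limiting loss within $\eta$ of a level in (i).

The proof is in §B. Its core is a count of zeros. Suppose the limit consists of $p$ clusters of total multiplicity $K$. Stationarity gives the residual at least $K+p$ real zeros. By (2.3), a nonzero residual has at most $K+1$. There is therefore only one cluster, and the extra zero at that cluster forces $c^2=K$.

### 3.3 Stability of the Intermediate Levels

**Theorem 3.3.** Fix $1\le K\le H$ and $c=\pm\sqrt K$.

- (i) **(Approximate loss)** For every $\varepsilon\in(0,1]$, there is a nonempty open set of initial points from which $w_h(t)\to c$ for all $h$ and $\|G-G_c\|\to0$. If $K\ge2$, the heads form $K$ groups with alternating OV signs, and $|a_h(t)|\to\infty$ for all $h$.
- (ii) **(True loss)** Let $\mathcal L_n$ be the true losses along the proportional limit, and let $\varepsilon_n\in(0,1]$. There are nonempty open sets $\mathcal U_n$ such that, uniformly over initial points in $\mathcal U_n$,
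$$\sup_{t\ge0}\Big(\max_h|w_h(t)-c|+|\mathcal L_n(t)-\mathcal E(\rho_K)|\Big)\longrightarrow0.$$

The proof is in §C. When $H>K$, splitting a group into heads of opposite signs could lower the loss, so comparing loss values does not prove stability. We show instead that the gradient norm is nonincreasing near the trap, and that this keeps each group together.

### 3.4 Selection from a Small Initialization

We use the initial scales of He et al. (2025, §4.2.1): $\|\omega\|_\infty\le1/\sqrt d$, and $\|\mu\|_\infty$ at most a small multiple of $\sqrt d$.

**Theorem 3.4.** There is $\alpha_0=\alpha_0(\kappa,H)>0$ with the following property. Fix an initial point with $0<|a_h(0)|\le\alpha_0$ and $|w_h(0)|\le1$ for all $h$. Let $\mathcal L_n$ be the true losses along the proportional limit, and let $\varepsilon_n\to0$.

- (i) **(Outcome)** We have
$$\lim_{n\to\infty}\lim_{t\to\infty}\mathcal L_n(t)=\begin{cases}\mathcal E(1)&\text{if }a(0)\text{ has entries of both signs},\\ \mathcal E(1/e)&\text{otherwise}.\end{cases}$$
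For $\tilde{\mathcal L}$ and all sufficiently small $\varepsilon$, the limiting loss equals this value exactly.
- (ii) **(Patterns)** Suppose both signs occur, and let $\eta>0$. For every sufficiently large $t$, and then for all large $n$, the parameters at time $t$ satisfy
$$a_hw_h>0\ \text{ for all }h,\qquad\Big|\sum_ha_h\Big|\le\eta,\qquad\frac{\max_h|w_h|}{\min_h|w_h|}\le1+\eta.$$

The proof is in §D. Part (ii) gives sign matching, zero-sum OV and homogeneous KQ scaling. By part (i), if the initial OV signs are independent and symmetric, the limiting probability of reaching the GD level is $1-2^{1-H}$.

## 4 Discussions and Extensions

**Symmetric initialization.** From the symmetric two-head initialization of He et al. (2025, Appendix B), the profile stays odd and the loss stays below $\mathcal E(0)$. No $G_c$ is odd, so Theorem 3.2 proves convergence to debiased GD. By the gap, the same holds in a neighborhood of that initialization.

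**Factored weights.** The classification uses only that $a_hf(w_h)\to0$ and $a_hf'(w_h)\to0$ along some sequence (Lemma B.3). It therefore applies to other optimizers with this property.

For example, write $a_h=o_hv_h$ and $w_h=k_hq_h$ with $k_h^2\ne q_h^2$ initially, and run gradient flow on the vector $\vartheta$ of all factors. As in §B.3, $(1+\|\vartheta\|)\|\nabla\tilde{\mathcal L}\|\to0$ along a sequence of times. Since $k_h^2-q_h^2$ is conserved, both conditions follow, and Theorem 3.2(i) holds.

**Scope.** Stability is proved within the parameterization (2.1), and we make no claim about non-scalar perturbations. Theorem 3.4 keeps $a(0)$ fixed as $d\to\infty$. It does not cover the experiments of He et al. (2025), which apply Adam to four factor matrices at $d=5$.

## 5 Conclusion

The single-head kernel regressor and debiased GD are the first two members of a discrete family of training limits with KQ scales $\sqrt{K/d}$. Every member other than GD wastes more than half of the examples and attracts an open set of initializations. Heads beyond the second do not lower the optimal approximate loss, but they make training more likely to reach it. The stability of the traps under full matrix perturbations remains open.

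## References

- Ahn, K., Cheng, X., Daneshmand, H. and Sra, S. (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*.
- Braess, D. (1986). *Nonlinear Approximation Theory*. Springer.
- Chen, S., Sheen, H., Wang, T. and Yang, Z. (2024). Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442.
- Clowes, G. J. (1965). Choice of the time-scaling factor for linear system approximations using orthonormal Laguerre functions. *IEEE Trans. Automat. Control* 10.
- Cui, Y., Ren, J., He, P., Tang, J. and Xing, Y. (2024). Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426.
- Fukumizu, K. and Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
- Goel, G., Soltanolkotabi, M. and Bartlett, P. (2026). Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514.
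- He, J., Pan, X., Chen, S. and Yang, Z. (2025). In-context linear regression demystified. arXiv:2503.12734.
- Mahankali, A., Hashimoto, T. and Ma, T. (2023). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576.
- Marion, P. and Berthier, R. (2023). Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*.
- Martinelli, F., van Meegen, A., Şimşek, B., Gerstner, W. and Brea, J. (2025). Flat channels to infinity in neural loss landscapes. arXiv:2506.14951.
- Petit, R., Poon, C. and Peyré, G. (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
- Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.
- Sagitova, M., Duranthon, O. and Zdeborová, L. (2026). Specialization of softmax attention heads. arXiv:2603.03993.
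- Teicher, H. (1955). An inequality on Poisson probabilities. *Ann. Math. Statist.* 26.
- Tikhonov, A. N. (1952). Systems of differential equations containing small parameters in the derivatives. *Mat. Sbornik* 31.
- Zhang, R., Frei, S. and Bartlett, P. (2024). Trained transformers learn linear models in-context. *JMLR* 25.

## A Proof of Proposition 3.1

**Step 1. An exact formula.** Write $x_q=\sqrt d\,r\,\mathbf e$ with $\|\mathbf e\|_2=1$ and $r>0$, and let $g=X\mathbf e\sim\mathcal N(0,I_L)$. Then $y=(\beta^\top\mathbf e)g+\xi$. The vector $\xi$ is centered, is independent of $(r,g,\beta^\top\mathbf e)$, and has covariance $\tau^2I_L$ with $\tau^2=\sigma^2+1-1/d$. With $v=\sum_ha_h\,\mathrm{smax}(w_hrg)$, the true loss is
$$\sigma^2+\mathbb E\big[(r-g^\top v)^2+d\tau^2\|v\|_2^2\big].$$
Minimizing over $v$ pointwise and applying Jensen's inequality bounds this below by $\sigma^2+d\tau^2/(d\tau^2+L)$, which tends to $\mathcal E(1)$.

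Let $U(z)=g^\top\mathrm{smax}(zrg)$ and $V(z)=L\,\mathrm{smax}(zrg)_1$. By exchangeability,
$$u(z)=\mathbb E[rU(z)],\qquad\Phi(z,z')=\mathbb E[U(z)U(z')]+\frac{d\tau^2}L\,\mathbb E[V(z)V(z')].$$

**Step 2. Admissibility.** Since $r\to1$ in probability, the uniform law of large numbers gives $U(z)\to z$ and $V(z)-e^{zg_1-z^2/2}\to0$. The convergence is in probability, uniformly on $[-R,R]$, with all derivatives.

Put $Y=L^{-1}\sum_ie^{(Rr+1)|g_i|}$. Jensen's inequality gives $(L^{-1}\sum_ie^{zrg_i})^{-1}\le Y$ for $|z|\le R$. Each derivative of $U$ and $V$ is therefore bounded by $C(1+r)^CY^Ce^{(Rr+1)|g_1|}$. By Hölder's and Jensen's inequalities, each moment of this bound is at most
$$C\,\mathbb Ee^{C(1+r)(1+|g_1|)}\le C\,\mathbb Ee^{Cr^2},$$
which stays bounded as $d\to\infty$. Uniform integrability now gives $(u,\Phi)\to(\tilde u,\tilde\Phi)$ with all derivatives.

**Step 3. Uniformity in the OV weights.** For a measure $\nu$ on points $w_1,\dots,w_J$, Newton interpolation gives
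$$\nu[\varphi]=\sum_{k=1}^J\nu[\pi_{k-1}]\;\varphi[w_1,\dots,w_k],\qquad\pi_k(z)=\prod_{i\le k}(z-w_i). \tag{A.1}$$
The moments satisfy $|\nu[z^k]|=|G^{(k)}(0)|\le\sqrt{k!}\,\|G\|$. Hence $|\nu[\varphi]|\le C\|G\|\,\|\varphi\|_{C^H[-R,R]}$ whenever $\|w\|_\infty\le R$. Apply this to $u_n-\tilde u$, and in each variable to $\Phi_n-\tilde\Phi$ and its derivatives. ∎

## B Proof of Theorem 3.2

We use the following classical bound (Pólya and Szegő, 1976, Part V, Problem 75).

> **Zero count.** Let $c_1,\dots,c_p$ be distinct reals, and let $P_j$ be real polynomials of degree less than $k_j$. If $\sum_jP_j(z)e^{c_jz}$ is not identically zero, it has at most $\sum_jk_j-1$ real zeros, counted with multiplicity.

To a profile $G=\sum_jP_j(z)e^{c_jz}$ we associate the functional $\nu[\varphi]=\sum_j(P_j(\partial)\varphi)(c_j)$. Formulas (2.2) and (2.3) extend to such profiles, and $\nu[G]=\|G\|^2$.

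### B.1 The Limiting Profiles

Write $\nu_c$ and $f_c$ for the functional and the residual of $G_c$, and put $b=\nu_c[(z-c)^{K-1}]$.

**Lemma B.1.** Let $c^2=K$. Then $\tilde{\mathcal L}(G_c)=\mathcal E(\rho_K)$. The only real zero of $f_c$ is $c$, it has order $K+1$, and $b\,f_c^{(K+1)}(c)>0$. Moreover, $\rho_K$ increases strictly to $1/2$.

*Proof.* For any $c\neq0$, the function $\phi_c(z)=ze^{-cz}$ satisfies
$$\phi_c^{(k)}(c)=(-c)^{k-1}(k-c^2)e^{-c^2}. \tag{B.1}$$
Let $c^2=K$, $p_k=e^{-K}K^k/k!$ and $p_{-1}=0$. Since $(K-k)p_k=K(p_k-p_{k-1})$,
$$cT_c(0)+T_c'(0)=\frac1K\sum_{k<K}(K-k)^2p_k=\sum_{k<K}(K-k)(p_k-p_{k-1})=\rho_K.$$
Thus $1-G_c'(0)=\gamma$, where $\gamma=\kappa/(\kappa+\rho_K)$, and $f_c=\gamma e^{cz}(T_c-\phi_c)$.

By (B.1), $\phi_c^{(K)}(c)=0$, so $f_c$ vanishes to order $K+1$ at $c$. The zero count excludes any other zero. Also by (B.1),
$$f_c^{(K+1)}(c)=-\gamma(-c)^K,\qquad b=-\frac\gamma\kappa(-c)^{K-2}e^{-K},$$
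and the product of these is positive. As $\nu_c[f_c]=0$, we get $\tilde{\mathcal L}(G_c)=\sigma^2+1-G_c'(0)=\mathcal E(\rho_K)$.

The last claim is classical (Teicher, 1955). Indeed, $\rho_{K+1}-\rho_K=p_K-\int_K^{K+1}e^{-t}t^K/K!\,dt>0$, and the central limit theorem gives the limit. ∎

Let $G_\circ$ be $G_\star$ or $G_c$, with residual $f_\circ$. The residual of $G_\star$ is zero. Expanding the quadratic (2.2) about $G_\circ$ gives
$$\tilde{\mathcal L}(G)-\tilde{\mathcal L}(G_\circ)\ge2\nu[f_\circ]+\kappa\|G-G_\circ\|^2. \tag{B.2}$$

### B.2 Approximately Stationary Sequences

**Lemma B.2 (Compactness).** Let $(a^n,w^n)$ have bounded $\|G_n\|$. Along a subsequence, $G_n$ converges locally uniformly to
$$G=\sum_{j=1}^pP_j(z)e^{c_jz}.$$
Here $p\ge0$, the $c_j$ are distinct reals, and $P_j\ne0$ has degree $k_j-1$, with $\sum_jk_j\le H$. Moreover, there are a set $J\subseteq[H]$ on which $w_h^n$ converges and numbers $q_h^n\to1$ such that
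$$\sum_{h\in J}q_h^na_h^n\varphi_n(w_h^n)\to\nu[\varphi]\qquad\text{whenever }\varphi_n\to\varphi\text{ in }C^H_{\rm loc}. \tag{B.3}$$

*Proof.* By Montel's theorem we may assume that $G_n\to G$ locally uniformly on $\mathbb C$. We may also assume that each $w_h^n$ converges in $[-\infty,\infty]$. Let $J$ index the finite limits, and set
$$Q_n(z)=\prod_{h\notin J}(1-z/w_h^n),\qquad q_h^n=Q_n(w_h^n).$$
The measure $\nu_n'=\sum_{h\in J}q_h^na_h^n\delta_{w_h^n}$ has profile $Q_n(\partial)G_n$. This tends to $G$, because $Q_n\to1$ coefficientwise. In particular, the moments of $\nu_n'$ converge.

By (A.1), $\nu_n'[\varphi_n]$ tends to a fixed combination of derivatives of $\varphi$ at the limiting nodes, of total multiplicity at most $|J|$. Taking $\varphi=e^{z\,\cdot}$ identifies $G$ as the profile of this functional. ∎

**Lemma B.3 (Classification).** Suppose either that $\mathcal L_n=\tilde{\mathcal L}$, or that $\mathcal L_n$ is admissible and $w^n$ is bounded. Assume that
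$$a_h^nf_n(w_h^n)\to0\quad\text{and}\quad a_h^nf_n'(w_h^n)\to0\qquad\text{for all }h.$$
Then, along a subsequence, $\|G_n-G\|\to0$ and $\mathcal L_n(a^n,w^n)\to\tilde{\mathcal L}(G)$, where $G$ is $0$, $G_\star$, or $G_c$ with $c^2\in[H]$.

*Proof.* We have $\nu_n[f_n]\to0$, and
$$\mathcal L_n=\sigma^2+1-(\nu_n\otimes\nu_n)[\Phi_n]+2\nu_n[f_n]\le\sigma^2+1+o(1).$$
By (2.2) and Proposition 3.1, $\|G_n\|$ is bounded. Apply Lemma B.2. The residuals converge with all derivatives to $f=\kappa G-\gamma z$, where $\gamma=1-G'(0)$. By (B.3),
$$\nu[qf]=\nu[qf']=0\qquad\text{for every polynomial }q.$$

It follows that $f$ and $f'$ both vanish to order at least $k_j$ at $c_j$. Indeed, if one of them had exact order $i<k_j$ there, the choice $q=(z-c_j)^{k_j-1-i}\prod_{l\ne j}(z-c_l)^{k_l}$ would give a nonzero value. So $f$ has at least $K+p$ real zeros, where $K=\sum_jk_j$.

If $p=0$, then $G=0$. If $f\equiv0$, then $G=G_\star$. Otherwise the zero count gives $K+p\le K+1$, so $p=1$ and $G=P(z)e^{cz}$.

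In this last case $c\ne0$. For if $c=0$, then $f$ is a nonzero polynomial of degree at most $\max(K-1,1)$ with a zero of order $K+1$, which is impossible. Now $\kappa P-\gamma\phi_c$ vanishes to order $K+1$ at $c$, and $\deg P=K-1$. Hence $\gamma\ne0$ and $\phi_c^{(K)}(c)=0$. By (B.1), $c^2=K$, and then $\kappa P=\gamma T_c$. The equation $\gamma=1-G'(0)=1-\gamma\rho_K/\kappa$ gives $G=G_c$.

Finally,
$$\mathcal L_n=\sigma^2+1-\nu_n[u_n]+\nu_n[f_n]\to\sigma^2+1-G'(0)=\tilde{\mathcal L}(G).$$
With Proposition 3.1 this gives $\|G_n\|\to\|G\|$. The Taylor coefficients also converge, so $\|G_n-G\|\to0$. ∎

### B.3 Conclusion of the Proof

By (2.5), $M^2\le Ct$ for $t\ge1$, so $\int_1^\infty(MN)^2\,dt/t<\infty$. Hence $MN\to0$ along a set $\mathcal T$ whose complement has finite logarithmic measure. Lemma B.3 applies to every sequence in $\mathcal T$ tending to infinity. Since the loss is monotone, this proves (i).

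For $\rho=1$, part (ii) follows from (B.2). For $\rho=\rho_K$, it follows from Lemma B.3, because distinct values of $K$ have distinct levels. Since $f(w_h)\to0$ along $\mathcal T$, each finite limit of $w_h$ is a zero of $f_c$, and so equals $c$.

Part (iii) follows from $\rho_K<1/2$.

For (iv), suppose there were a sequence of counterexamples. On the $n$-th trajectory choose a time at which $MN\le1/n$ and the loss is within $1/n$ of its limit. Lemma B.3 gives a contradiction. ∎

## C Proof of Theorem 3.3

Partition $[H]$ into nonempty blocks $\mathcal B_1,\dots,\mathcal B_K$, and put $A_j=\sum_{h\in\mathcal B_j}a_h$. Let $s$ be the largest distance $|w_h-w_{h'}|$ within a block. Set
$$\zeta=\max_h|w_h-c|,\qquad D=\zeta+\|G-G_c\|+MN+Ms.$$

### C.1 A Trapping Lemma

**Lemma C.1.** Let $\mathcal L_n$ be admissible and $\varepsilon_n\in(0,1]$. Suppose the initial points satisfy $D(0)\to0$, together with the following condition.

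- If $K\ge2$, then $a_h(0)-a_{h'}(0)\to0$ within each block.
- If $K=1$, then $a_h(0)/A_1(0)\ge2\theta$ for all $h$, for a fixed $\theta>0$.

Then $\sup_{t\ge0}D(t)\to0$. If $\mathcal L_n=\tilde{\mathcal L}$ and $n$ is large, then $\zeta(t)+\|G-G_c\|\to0$ as $t\to\infty$.

*Proof.* For $K\ge2$ put $\theta=1/(4H)$. Constants below depend only on $\kappa,H,\theta$. Fix a small $\eta>0$, and let $[0,t_*)$ be the maximal interval on which
$$D<\eta,\qquad a_h/A_j>\theta\quad\text{for all }h\in\mathcal B_j\text{ and all }j. \tag{C.1}$$
The term $o(1)$ refers to $n\to\infty$, uniformly on this interval. By Proposition 3.1, $f-f_c=O(\eta)$ in $C^{K+2}$ near $c$ when $n$ is large.

**Step 1. Separation of the blocks.** Choose one head in each block, and call its position $z_j$. Put $\bar\nu=\sum_jA_j\delta_{z_j}$ and $\Pi_j=\prod_{i\ne j}(z_j-z_i)$. Then
$$|(\nu-\bar\nu)[\varphi]|\le HMs\sup_{|z-c|\le\zeta}|\varphi'(z)|. \tag{C.2}$$
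So each fixed moment of $\bar\nu$ is within $O(\eta)$ of the corresponding moment of $\nu_c$. Testing on $\prod_{i\ne j}(z-z_i)$ gives
$$A_j\Pi_j=b+O(\eta),\qquad\text{and hence}\qquad|A_j|\ge1/C,\quad|z_i-z_j|\ge1/(CM)\ \ (i\neq j). \tag{C.3}$$
This step uses only $D<\eta$. It shows that (C.1) holds at time zero for large $n$.

**Step 2. A loss barrier.** We claim that $\nu[f_c]\ge\zeta^2/C$. For $K=1$, this follows from $a_h/b\ge1/C$ and $f_c(z)/b\ge(z-c)^2/C$ near $c$.

For $K\ge2$, apply (A.1) to $\bar\nu$. Its coefficients are bounded, and the last one is $b+O(\eta)$. Since $f_c$ vanishes to order $K+1$, the terms with $k<K$ are $O(\zeta^3)$. Writing $\xi_j=z_j-c$, the last divided difference is
$$f_c[z_1,\dots,z_K]=\frac{f_c^{(K+1)}(c)}{(K+1)!}\sum_{i\le j}\xi_i\xi_j+O(\zeta^3).$$
By (C.3), $s\le\eta/M\le\max_j|\xi_j|$, so $\zeta\le2\max_j|\xi_j|$. Therefore
$$\sum_{i\le j}\xi_i\xi_j\ge\tfrac12\sum_j\xi_j^2\ge\zeta^2/8.$$
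By (C.2), replacing $\bar\nu$ with $\nu$ costs $O(\eta\zeta^K)$. The claim follows from $bf_c^{(K+1)}(c)>0$.

Now (B.2) gives
$$\zeta^2+\|G-G_c\|^2\le C\big(\tilde{\mathcal L}-\mathcal E(\rho_K)\big). \tag{C.4}$$
The loss $\mathcal L_n$ is nonincreasing, starts at $\mathcal E(\rho_K)+o(1)$, and is within $o(1)$ of $\tilde{\mathcal L}$. Consequently
$$\zeta+\|G-G_c\|=o(1),\qquad\Delta:=\int_0^{t_*}N^2\,dt=o(1).$$

**Step 3. Curvature at the heads.** Differentiating $f'[z_1,\dots,z_K]=\sum_if'(z_i)/\Pi_i$ in $z_j$ gives
$$f'[z_1,\dots,z_K,z_j]=\frac{f''(z_j)}{\Pi_j}+\sum_{i\ne j}\frac1{z_i-z_j}\Big(\frac{f'(z_i)}{\Pi_i}+\frac{f'(z_j)}{\Pi_j}\Big).$$
The left side is $f_c^{(K+1)}(c)/K!+O(\eta)$. By (2.5) and (C.1), $|A_if'(z_i)|\le N/\theta$. With (C.3), the sum on the right is $O(MN)=O(\eta)$. Thus
$$A_jf''(z_j)=b\,f_c^{(K+1)}(c)/K!+O(\eta).$$
Let $I_j$ be the interval spanned by the heads in block $j$. Moving from $z_j$ within $I_j$ changes $A_jf''$ by $O(Ms)=O(\eta)$. So
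$$A_jf''\ge1/C\quad\text{on }I_j. \tag{C.5}$$

**Step 4. The gradient norm does not increase.** Put $\dot\nu[\varphi]=\sum_h\big(\dot a_h\varphi(w_h)+a_h\dot w_h\varphi'(w_h)\big)$. Differentiating (2.4), and using $f'(w_h)=-\varepsilon\dot w_h/a_h$, gives
$$\frac12\frac d{dt}N^2=-(\dot\nu\otimes\dot\nu)[\Phi]-\sum_h\Big(a_hf''(w_h)-\frac{2\varepsilon\dot a_h}{a_h}\Big)\dot w_h^2.$$
The first term is nonpositive. In the second, $a_hf''(w_h)\ge1/C$ and $|\dot a_h/a_h|\le C\eta$. Hence $N$ is nonincreasing, and $N(t)\le\min\{N(0),\sqrt{\Delta/t}\}$. By (2.5),
$$M(t)N(t)\le M(0)N(0)+\Delta=o(1).$$

**Step 5. Closing the argument.** For $h,h'\in\mathcal B_j$, inequality (C.5) gives
$$|w_h-w_{h'}|\le C|A_j|\,|f'(w_h)-f'(w_{h'})|\le CN.$$
So $Ms\le CMN=o(1)$, and $D=o(1)$.

Since $f'$ is monotone on $I_j$, it is $O(N)$ there. Therefore
$$|\dot a_h-\dot a_{h'}|=|f(w_h)-f(w_{h'})|\le CN^2,$$
and differences within a block change by at most $C\Delta=o(1)$. For $K\ge2$ this gives $a_h/A_j=1/|\mathcal B_j|+o(1)$. For $K=1$ we also have $A_1=G(0)=b+o(1)$, so $a_h/A_1\ge2\theta-o(1)$.

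All inequalities in (C.1) thus hold with a margin, and $t_*=\infty$ for large $n$.

If $\mathcal L_n=\tilde{\mathcal L}$, the limiting loss is $\mathcal E(\rho_K)+o(1)$ and lies in the finite list of Theorem 3.2. So it equals $\mathcal E(\rho_K)$ for large $n$, and (C.4) gives the last assertion. ∎

### C.2 Construction of the Initial Points

For $(\lambda,z)\in\mathbb R^K\times\mathbb R$, put $z_j=z+j/n$ and consider the measure
$$\varphi\mapsto\sum_{k=1}^K\lambda_k\,\varphi[z_1,\dots,z_k].$$
Let $f$ be its residual under an admissible $\mathcal L_n$, and define
$$\Psi_n(\lambda,z)=\big(f(z_1),\,f'[z_1],\,f'[z_1,z_2],\,\dots,\,f'[z_1,\dots,z_K]\big).$$
The maps $\Psi_n$ converge in $C^1_{\rm loc}$ to a map $\Psi$. Its entries are nonzero multiples of $f(z),f'(z),\dots,f^{(K)}(z)$, where $f$ is now the residual (2.3) of the limiting functional supported at $z$. By Lemma B.1, $\Psi$ vanishes at the point representing $G_c$.

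This zero is nondegenerate. The first $K$ equations are the normal equations of a positive definite quadratic in $\lambda$, so they have an invertible $\lambda$-Jacobian and determine $\lambda(z)$. Along $\lambda(z)$, formula (B.1) gives
$$f^{(K)}(z)=-\gamma(z)(-z)^{K-1}(K-z^2),$$
where $\gamma(z)$ is the corresponding value of $1-G'(0)$. Since $\gamma(c)\ne0$, this has a simple zero at $c$.

Hence, for large $n$, the map $\Psi_n$ has zeros converging to that point. At these zeros $f(z_1)=0$ and $f'(z_j)=0$ for all $j$. It follows that $f(z_j)=O(n^{-K-1})$, while the masses are $O(n^{K-1})$.

Place all heads of $\mathcal B_j$ at $z_j$, and divide the mass there equally among them. Then $s=0$, $MN=O(n^{-2})$, $\zeta\to0$ and $\|G-G_c\|\to0$. So the hypotheses of Lemma C.1 hold.

By continuity, there are open neighborhoods $\mathcal U_n$ of these points such that every selection of initial points from the $\mathcal U_n$ also satisfies the hypotheses. The lemma therefore holds uniformly over $\mathcal U_n$. With Proposition 3.1 this proves part (ii).

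Taking $\mathcal L_n=\tilde{\mathcal L}$, $\varepsilon_n=\varepsilon$ and one large $n$ proves the convergence in part (i). For $K\ge2$, we have $\Pi_j\to0$ as $t\to\infty$, and $A_j\Pi_j=b+O(\eta)$. So the $A_j$ diverge, with signs alternating in the order of the $z_j$. By (C.1), each $a_h$ diverges with the sign of its block. ∎

## D Proof of Theorem 3.4

Steps 1 to 4 concern $\tilde{\mathcal L}$ in the limit $\varepsilon=0$. Step 5 returns to the actual flow. By the symmetry $(a,w)\mapsto(-a,-w)$, we may assume that some $a_h(0)$ is positive.

**Step 1. Small OV weights.** There is $\alpha_1>0$ such that $\|a\|_\infty\le\alpha_1$ and $\tilde{\mathcal L}\le\sigma^2+2$ imply
$$|f(z)+z|\le\tfrac12,\qquad|f'(z)+1|\le\tfrac12\qquad\text{for }|z|\le2. \tag{D.1}$$
Indeed, if $a^n\to0$ with bounded loss, then (B.3) shows that every limiting profile is zero, whose residual is $-z$. Choose $\alpha_0\le\alpha_1/H$ so small that all allowed initial points have $\tilde{\mathcal L}\le\sigma^2+2$.

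**Step 2. Sign-matched equilibria.** Suppose $a_hw_h>0$ for all $h$. Keeping the odd terms of $\|G\|^2$ gives
$$a_h^2\sinh(w_h^2)\le\|G\|^2. \tag{D.2}$$
Also, $f'(z)=\kappa\sum_ha_hw_he^{w_hz}-(1-G'(0))$ is strictly convex. Call such a point an *equilibrium* if $f'(w_h)=0$ for all $h$.

If both signs occur at an equilibrium, then $f'$ has exactly two zeros $w_-<0<w_+$, and every head sits at one of them. In this case $f''(w_-)<0<f''(w_+)$. If all heads are positive, then $f''>0$ and all heads sit at the only zero $w_+$.

In both cases $f'<0$ on $[0,w_+)$ and $a_hf''(w_h)>0$. Therefore
$$\tfrac12\nabla_w^2\tilde{\mathcal L}=\mathrm{diag}\big(a_hf''(w_h)\big)+\big(a_ha_k\,\partial_z\partial_{z'}\tilde\Phi(w_h,w_k)\big)_{h,k}\succ0. \tag{D.3}$$

**Step 3. The fast flow.** Freeze $a=a(0)$ and run $\dot w_h=-a_hf'(w_h)$. By (D.1), a head in $[-2,2]$ moves in the direction of $\mathrm{sign}(a_h)$ at speed at least $|a_h|/2$. So eventually $\mathrm{sign}(a_h)w_h\ge2$ for all $h$, and this persists.

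By (D.2) the trajectory is bounded, so it has an equilibrium as a limit point. By (D.3) it converges to that equilibrium.

**Step 4. The slow flow.** By (D.3), the equilibrium continues smoothly as $a$ varies. Follow it along $\dot a_h=-f(w_h)$. The loss decreases at rate $2\sum_hf(w_h)^2$. Let $A_+$ and $A_-$ be the sums of the positive and the negative $a_h$.

We claim that $\dot A_+>0$ whenever $A_+\le\alpha_1$. If $|A_-|\ge A_+$, then
$$f(w_+)<f(0)=\kappa(A_++A_-)\le0.$$
Otherwise $\|a\|_\infty\le\alpha_1$, and (D.1) gives $w_+>2$ and $f(w_+)<f(2)<0$. This proves the claim.

Hence $A_+(t)\ge A_+(0)$. All positive heads have the same velocity $\dot a_h$, and the same argument applies to the negative heads. So $|a_h(t)|\ge|a_h(0)|$ for all $h$, and $w$ is bounded by (D.2).

On a finite time interval $a$ is bounded, and $w_\pm$ cannot approach zero. For if, say, $w_+=0$ at a limit point, then $f'$ there is either identically $-1$, or strictly monotone with the two distinct zeros $0$ and $w_-$. Both are impossible. The slow solution therefore exists for all time.

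As in §B.3, Lemma B.3 applies along a sequence of times at which also $f(w_h)\to0$. The positions $w_\pm$ then accumulate at common zeros of the limiting residual and its derivative. This excludes the profile $0$.

*Both signs.* The profile $G_c$ is excluded too, since $w_+$ and $w_-$ cannot both tend to $c\ne0$. So the loss tends to $\mathcal E(1)$, and $G\to G_\star$ by (B.2). The Taylor coefficients of orders $0$, $3$ and $1$ give, in turn,
$$A_++A_-\to0,\qquad w_\pm\to0,\qquad A_+\to\infty.$$
The equation $f'(w_+)=f'(w_-)$ reads
$$A_+w_+\big(e^{w_+^2}-e^{w_+w_-}\big)=A_-w_-\big(e^{w_-^2}-e^{w_+w_-}\big).$$
Thus $A_+w_+^2\sim|A_-|w_-^2$, and $w_+/|w_-|\to1$.

*One sign.* Here $G=A_+e^{w_+z}$, with $A_+=G(0)$ bounded and bounded away from zero. The only possible limit is $G_1$, so the loss tends to $\mathcal E(1/e)$. The residual of $G_1$ is a positive multiple of $e^{z-1}-z\ge0$. So (B.2) gives $G\to G_1$ and $w_+\to1$. The ratios $a_h/A_+$ stay bounded below by a positive constant.

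**Step 5. The actual flow.** Let $\mathcal L_n$ be admissible and $\varepsilon_n\to0$. We show that the flow converges to the slow solution $(\bar a,\bar w)$, uniformly on every interval $[\delta,\tau]$ with $\delta>0$. This is Tikhonov's argument.

Put $e_a=\|a-\bar a\|_2$ and $e_w=\|w-\bar w\|_2$. In the time variable $t/\varepsilon_n$, the flow converges on compact intervals to the fast flow. So for any small $r_0>0$ there is $S$ such that, at time $t_n=S\varepsilon_n$, we have $e_w\le r_0$ and $e_a=o(1)$.

While both errors are small, (D.3) gives $\chi>0$ such that, on $[t_n,\tau]$,
$$\dot e_a\le C(e_a+e_w)+o(1),\qquad\varepsilon_n\dot e_w\le-\chi e_w+Ce_a+o(1).$$
The second inequality yields
$$e_w(t)\le r_0e^{-\chi(t-t_n)/\varepsilon_n}+C\sup_{[t_n,t]}e_a+o(1).$$
Substituting this into the first and applying Gronwall's inequality gives $\sup e_a=o(1)$. The errors therefore stay small, and the claimed convergence follows. With Step 4, this proves part (ii).

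If both signs occur, monotonicity of the loss gives $\limsup_n\lim_t\mathcal L_n\le\mathcal E(1)$. Proposition 3.1 gives the matching lower bound. For $\tilde{\mathcal L}$, Theorem 3.2(iii) gives exact convergence.

If only one sign occurs, choose $\tau_n\to\infty$ so slowly that, on $[\tau_n,\tau_n+1]$, both the flow and its loss stay within $o(1)$ of the slow solution and its loss. The loss then drops by $o(1)$ on this interval, so $N=o(1)$ at some time in it. At that time the hypotheses of Lemma C.1 hold with $K=c=1$. The lemma gives the limit $\mathcal E(1/e)$, exactly so for $\tilde{\mathcal L}$. This proves part (i). ∎
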